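# A Tight Worst-Case Memory Bound for Double-Oracle Algorithms That Remove Unused Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequence-form double-oracle algorithm of Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) saves memory by solving a zero-sum extensive-form game on a growing set of sequences. It never discards a sequence, and its authors propose removing the unused ones. We determine how much this can save in the worst case.

For every $\varepsilon>0$ and all large $n$, we construct a game with a unique, pure equilibrium on which the algorithm generates $2n$ sequences and uses only $O_\varepsilon(\log n)$ of them in any iteration. Consider any method that obtains its sequences as exact best responses to strategies built from stored sequences and the given default strategy. On this game it must at some moment store $(1-\varepsilon)n$ sequences. If only sequences are counted, both the factor of two and the logarithmic order of the support are best possible.

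The contributions are (1) a proof that graphs with $m$ vertices and in-degree $O_\varepsilon(\log m)$ can require $(1-\varepsilon)m$ pebbles; (2) an embedding of pebbling into two-player zero-sum games; (3) matching upper bounds; and (4) a lower bound in bits for arbitrary randomized algorithms that ask payoff and best-response queries about a bounded number of explicitly listed strategies.

## 1. Introduction

Memory is a main obstacle to solving large extensive-form games exactly. The sequence-form double-oracle algorithm (Bošanský et al., 2014) addresses it by solving a restricted game, computing best responses in the original game, and adding their sequences to the restricted game. The algorithm has since served as a baseline for methods that aim at low memory use (Čermák, Lisý, & Bošanský, 2018).

The restricted game only grows, even when most of its sequences have probability zero in the current solution. Bošanský et al. name the removal of unused sequences as a direction for future work, together with other expansion strategies and better values for temporary leaves. Removal cannot help when the equilibrium itself uses most sequences. The promising case is a run in which *every* restricted equilibrium has small support. One might then hope for memory close to the size of that support, since a discarded sequence can be generated again.

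We show that this hope fails. Suppose that the algorithm generates at most $n$ sequences for each player, and that each restricted equilibrium uses at most $k$ per player. Let $M(n,k)$ be the worst-case number of sequences that must be stored at once under the best schedule of best-response calls and removals. The schedule may know the whole game and take any number of steps. However, it can acquire a sequence only as part of an exact best response to a strategy built from stored sequences and default actions. We prove that

$$
\frac{M(n,k)}{n}\longrightarrow
\begin{cases}
0 & \text{if } k=o(\log n),\\
1 & \text{if } k=\omega(\log n)\text{ and }k=o(n).
\end{cases}
$$

The original algorithm stores up to $2n$ sequences. Just above logarithmic support, the worst-case saving is therefore a factor of two, although almost every stored sequence is unused in the later iterations. Storing the sequences of only one player achieves this factor.

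The constant comes from a new theorem on graph pebbling. Hopcroft, Paul, and Valiant (1977) showed that recomputation saves almost all memory in a dependency graph of small in-degree. We show that at logarithmic in-degree it may save only an arbitrarily small fraction.

We first review related work and define the model. We then construct the games and prove the pebbling theorem and the bounds on schedules. Finally, we extend the lower bound to query algorithms that may compress their memory and try strategies of their own choice.

## 2. Related Work

The double-oracle method is due to McMahan, Gordon, and Blum (2003). McMahan and Gordon (2007) bound the number of strategies in the restricted game by replacing removed strategies with an aggregate mixed strategy. Our lower bound applies to such aggregates when the sequences they use are counted. Later extensive-form variants (McAleer, Lanier, Wang, Baldi, & Fox, 2021; Tang, Dinh, McAleer, & Yang, 2023) change how the restricted game is formed and solved.

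The known lower bounds mostly concern time. Zhang and Sandholm (2024) give games with small-support equilibria on which the normal-form algorithm needs exponentially many iterations. Our regular actions start from their bigger-number game, in which it suffices to remember the latest best response. Zhang, Yang, Wang, Wang, and Zhang (2026) show that solvers using only restricted-game payoffs can be forced either to add every strategy or to fail to converge. Hazan and Koren (2016) bound the running time of arbitrary algorithms with best-response oracles. None of these results bounds how many strategies must be held simultaneously. Zhang and Sandholm (2020) show that equilibrium certificates can be large, whereas the solution of our games is one action per player.

Memory lower bounds are known for convex optimization with first-order or separation oracles (Marsden, Sharan, Sidford, & Valiant, 2022; Blanchard, 2024). Our approach is closer to the use of pebbling to study clause deletion in resolution (Ben-Sasson & Nordström, 2011).

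For constant in-degree, the largest pebbling number of an $m$-vertex graph is $\Theta(m/\log m)$ (Hopcroft et al., 1977; Paul, Tarjan, & Celoni, 1977). For in-degree $\Delta$ the upper bound is $O(\Delta m/\log m)$, refined in terms of the number of edges by Bilardi and De Stefani (2024). We know of no published linear lower bound for logarithmic in-degree.

Our graphs are a variant of the local expanders of Erdős, Graham, and Szemerédi (1975), from whom we also take the notion of a good vertex. Alwen, Blocki, and Pietrzak (2018) proved that such graphs are extremely depth-robust, and combined them with the graphs of Paul et al. to obtain sustained space $\Omega(m/\log m)$. The idea of nesting time intervals during which many pebbles stay on the graph is due to Paul et al. Our passage from pebbles to bits adapts the ex post facto argument from cryptography (Dwork, Naor, & Wee, 2005; Dziembowski, Kazana, & Wichs, 2011; Alwen & Serbinenko, 2015).

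## 3. Technical Background

Logarithms are binary, intervals consist of integers, and $[m]=\{1,\dots,m\}$.

### 3.1 Sequence-Form Double-Oracle Algorithm

We consider finite two-player zero-sum extensive-form games with perfect recall. A *sequence* is a nonempty list of the actions of one player on a path from the root. A *realization plan* represents a mixed strategy by the probabilities with which it plays the sequences. The *error* of a pair of strategies is the sum of the two best-response values against them. It is zero exactly at a Nash equilibrium.

Each player has a fixed pure *default strategy*. An *oracle* takes a realization plan and returns the sequences of an exact pure best response, with ties broken by any fixed rule.

The algorithm of Bošanský et al. (2014) starts with no sequences. In each iteration it solves the restricted game, extends the equilibrium by the default strategies, and adds the sequences returned by the oracle. It stops at an equilibrium of the original game. We write DO for the standard variant, which calls the oracle for both players in each iteration.

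A run of DO has *size at most $n$* if it generates at most $n$ sequences for each player. It has *support at most $k$* if every restricted equilibrium it computes gives positive probability to at most $k$ sequences of each player.

### 3.2 Removal Schedules

A realization plan is *available* from a set $\Phi$ of sequences if every sequence with positive probability belongs to $\Phi$ or ends with a default action. In particular, an extended restricted equilibrium is available from its support in the restricted game.

A *removal schedule* is a list of sets $\Phi_0=\emptyset,\Phi_1,\dots,\Phi_T$ with

$$\Phi_j\subseteq \Phi_{j-1}\cup \mathrm{BR}(r_j).$$

Here $r_j$ is a plan of either player that is available from $\Phi_{j-1}$, and $\mathrm{BR}(r_j)$ is the oracle's answer. The *memory* of the schedule is $\max_j|\Phi_j|$. The schedule *solves* the game if an equilibrium is available from $\Phi_T$.

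Player-selection policies, temporary leaf values, and restricted-game solvers only determine which available plan is submitted. The definition thus covers all of them, combined with any removal rule, provided the oracle is exact.

For a game with its default strategies and oracle, consider the least memory of a schedule that solves it. We define $M(n,k)$ as the maximum of this quantity over all instances on which DO has a run of size at most $n$ and support at most $k$.

### 3.3 Graph Pebbling

A *graph* has vertex set $[m]$ and edges directed from smaller to larger vertices. If $(u,v)$ is an edge, then $u$ is a *parent* of $v$. A *pebbling* starts at time 0 with no pebbles. Each step either removes pebbles or *places* one unpebbled vertex, that is, puts a pebble on it. A vertex may be placed only if all its parents carry pebbles. The number $\mathrm{Peb}(G)$ is the least number of simultaneous pebbles that suffices to place the last vertex of $G$.

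We use three published results, in which $c,c'>0$ are absolute constants.

* **Fact 1** (Hopcroft et al., 1977; see also Bilardi & De Stefani, 2024). A graph with $m\ge2$ vertices and in-degree at most $\Delta$, where $\Delta\ge1$, has $\mathrm{Peb}(G)\le c\Delta m/\log m$.
* **Fact 2** (Paul et al., 1977). For all large $m$, some graph with at most $m$ vertices and in-degree at most 2 has $\mathrm{Peb}(G)\ge c'm/\log m$.
* **Fact 3** (Erdős, 1963). There is a tournament with $O(n^22^n)$ vertices in which, for every set of at most $n$ vertices, some vertex beats all its members.

## 4. Games That Simulate Pebbling

We turn a graph into a symmetric game in which each vertex is an action. DO discovers the vertices in order, and each restricted equilibrium mixes exactly the parents of the next vertex. For each edge $(u,v)$ we also add a *decoy*, an action strictly better than $v$ against everything except $u$. DO never generates a decoy, but the decoy prevents a schedule that lacks $u$ from obtaining $v$.

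Call a graph *normal* if $v-1$ is a parent of every vertex $v\ge2$, and the other parents of $v$ are even in number and at most $v-3$. We call these other parents the *long parents*.

Fix a normal graph $G$ on $[n-1]$ with in-degree at most $k$, and put $\mu=1/(12k+1)$. In the game $\Gamma(G)$, player 1 chooses an action, and player 2 then chooses one without observing it. The payoff matrix $U$ is skew-symmetric.

### 4.1 Regular Actions

The *regular actions* are $0,1,\dots,n$, and 0 is the default. For $0\le t\le n-2$, let $P_t\subseteq[1,t-2]$ be the set of long parents of $t+1$. Put $P_{n-1}=P_n=\emptyset$. Define a skew-symmetric matrix $A$ by induction on $t$, setting for $0\le j<t\le n$

$$
A(t,j)=
\begin{cases}
3 & j=t-1,\\
\mu\sum_{i\in P_t}A(j,i) & j\in P_t,\\
1&\text{otherwise.}
\end{cases}\tag{1}
$$

By induction, all entries have absolute value at most 3. Consequently, for all $j$ and $t$,

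$$\Big|\mu\sum_{i\in P_t}A(j,i)\Big|\le 3k\mu<\tfrac14.\tag{2}$$

On regular actions we set $U=A$.

### 4.2 Decoy Actions

Each decoy $d$ has a regular *original* $\bar d$ and a *bonus* $g(d,y)$ against each regular action $y$. For each edge $(u,v)$ there is an *edge decoy* $d$ with $\bar d=v$. There are also $L$ *final decoys* $f_1,\dots,f_L$, each with original $n$. The bonuses are

$$
g(d,y)=\begin{cases}-1/4& y=u,\\ 1/2& y\ge v,\\ \mu/8&\text{otherwise,}\end{cases}
\qquad
g(f_i,y)=\begin{cases}-1/4& y\in\{n-1,n\},\\ \mu/8&\text{otherwise.}\end{cases}
$$

For any decoy $d$ and regular action $y$, set $U(d,y)=A(\bar d,y)+g(d,y)$. For two decoys that are not both final, set

$$U(d,d')=A(\bar d,\bar d')+\tfrac12\big(g(d,\bar d')-g(d',\bar d)\big).\tag{3}$$

Finally, set $U(f_i,f_j)=R(i,j)$, where $R$ is a skew-symmetric matrix such that

$$\max_i (R\xi)_i\ge\|\xi\|_1\quad\text{for every }\xi\ge0\text{ with at most }n\text{ nonzero entries.}\tag{4}$$

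We use two choices of $R$.

*Few actions.* Take $L\in\{n+1,n+2\}$ odd and $(R\xi)_i=L^2(\xi_{i-1}-\xi_{i+1})$, with indices modulo $L$. Start at a largest entry of $\xi$, which is at least $\|\xi\|_1/L$, and advance the index by 2 until a zero entry is reached. This takes fewer than $L$ steps, so one step decreases the entry by at least $\|\xi\|_1/L^2$. This proves (4).

*Bounded payoffs.* Take the $\pm1$ matrix of the tournament in Fact 3, with zero diagonal. Then (4) is immediate, and all payoffs lie in $[-4,4]$.

### 4.3 Example

Let $G$ be the path on $[5]$ with the additional edges $(1,5)$ and $(2,5)$, so that $n=6$ and $\mu=1/37$. Then $A(2,1)=3$, $A(4,2)=3\mu$, and $A(1,4)=3\mu$. The first three restricted equilibria are the pure actions 1, 2, and 3. The fourth mixes 1, 2, and 4 in the ratio $1:1:37$, and the best response to it is 5. If a schedule has discarded action 1, the decoy of the edge $(1,5)$ is better than 5 against every available strategy.

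## 5. Theoretical Results

We first prove the pebbling theorem. We then transfer it to removal schedules, prove the matching upper bounds, and treat arbitrary query algorithms.

### 5.1 Pebbling Local Expanders

Write $X<Y$ if every element of $X$ is smaller than every element of $Y$. A graph is a *$\theta$-local expander* if, for every nonempty interval $B$ of vertices and all subsets $X<Y$ of $B$ with $|X|,|Y|\ge\theta|B|$, some edge leads from $X$ to $Y$. The following construction is standard (Erdős et al., 1975).

**Lemma 5.1** *For $0<\theta\le1/2$ and $m\ge2$, there is a $\theta$-local expander on $[m]$ with in-degree $O(\theta^{-1}\log(1/\theta)\log m)$.*

**Proof** Fix $j\ge0$ with $2^j\le m$. Put $W=2^{j+2}$ and $a=\lceil\theta2^j\rceil\ge\theta W/4$. Let each vertex of $[W]$ draw $\lambda$ independent uniform vertices and take those smaller than itself as parents. Two fixed sets $X<Y$ of size $a$ have no edge between them with probability at most $e^{-\lambda a^2/W}\le e^{-\lambda\theta a/4}$. There are at most $\binom Wa^2\le(4e/\theta)^{2a}$ such pairs. Hence, for $\lambda>(8/\theta)\ln(4e/\theta)$, some outcome joins all pairs.

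Copy this graph onto every window $(i2^{j+1},\,i2^{j+1}+W]$ with $i\ge0$, truncated at $m$. Each vertex lies in at most two windows, and each interval $B$ with $2^j\le|B|<2^{j+1}$ lies within a window. The union over all $j$ is the required graph. □

For the rest of this subsection, fix an integer $q\ge5$ and put

$$\gamma=1/q,\qquad \theta=1/(128q^3).$$

Fix also a pebbling of a $\theta$-local expander on $[m]$. A *hole* is a vertex without a pebble. A vertex $x$ is *good* at a given time if $(x-D,x]$ contains at least $\gamma D$ holes for every $D\in[x]$. Taking $D=1$ shows that a good vertex is a hole.

The next lemma shows that placing a good vertex requires work at every distance from it, and that the distant work comes first.

**Lemma 5.2** *Suppose that $x$ is good at time $t_0$ and pebbled at time $t_1>t_0$. Then there are $\ell\ge x/(16q^2)$ distinct vertices $z_1=x,z_2,\dots,z_\ell$ and times $t_1\ge s_1>\dots>s_\ell>t_0$ such that $z_i$ is placed at time $s_i$ and $x-16q^2i<z_i\le x$.*

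**Proof** Let $K=4q$, and let $J$ be the largest integer with $K^J\le x$. Put $H_0=\{x\}$ and $c_0=1$. For $1\le j\le J$, let $H_j$ be the set of holes in $(x-K^j,x-K^{j-1}]$ at time $t_0$, and put $c_j=K^{j-1}$. Since $x$ is good,

$$|H_j|\ge\gamma K^j-K^{j-1}=3c_j\qquad(1\le j\le J).$$

Consider only the first placement of each vertex after $t_0$. Let $\tau_j$ be the time at which the $c_j$-th vertex of $H_j$ is placed. The time $\tau_0\le t_1$ exists by assumption.

Suppose that $\tau_j$ exists and $j<J$. Let $Y$ consist of the first $c_j$ placed vertices of $H_j$. We have $c_j\ge K^{j-1}\ge\theta K^{j+1}$. By expansion in $(x-K^{j+1},x]$, fewer than $c_j$ vertices of $H_{j+1}$ have no child in $Y$. The remaining ones, at least $2c_{j+1}$ in number, are placed before $\tau_j$. Hence $\tau_{j+1}$ exists, and we can select $c_{j+1}$ vertices of $H_{j+1}$ that are placed during $[\tau_{j+1},\tau_j)$.

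List $x$ and the selected vertices in decreasing order of placement time. If $z_i\in H_j$ with $j\ge1$, then $i>c_{j-1}\ge K^{j-2}$, so $z_i>x-K^j>x-K^2i$. Finally, $\ell\ge c_J\ge K^{J-1}>x/K^2$. □

We now use these placements as a clock. The aim is to find a short period in which an interval ending at $x$ stays nearly full while a good vertex to its left is placed.

**Lemma 5.3** *Under the assumptions of Lemma 5.2, one of the following holds.*

1. *At some time in $[t_0,t_1]$, the interval $[1,x]$ contains at most $5\gamma x$ holes.*
2. *There are a vertex $x'<x$ and times $t_0\le t_0'<t_1'\le t_1$ such that $x'$ is good at $t_0'$ and pebbled at $t_1'$, and $(x',x]$ contains at most $5\gamma(x-x')$ holes at every time in $[t_0',t_1']$.*

**Proof** Let $h_t(D)$ be the number of holes in $(x-D,x]$ at time $t$. Put $\delta=1/(32q^2)$, so that $\delta\gamma=4\theta$. With the times from Lemma 5.2, define $s(D)=s_{\lceil\delta D\rceil}$ for $D\in[x]$. This is well defined because $\ell\ge\delta x$, and it is nonincreasing in $D$.

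Call $D\in[x]$ *admissible* if $h_t(D)\le2\gamma D$ for some $t\in[s(D),t_1]$. Expansion applied to singletons shows that every vertex in $(x-1/\theta,x)$ is a parent of $x$. Thus $\min\{x,1/\theta\}$ is admissible, with $t=s_1$. From now on, let $D$ be the largest admissible number and let $t$ be a time that witnesses this. Put $D^+=D+\lceil\gamma D\rceil$.

If $D^+>x$, then $x-D<\gamma D$. At time $t$ the interval $[1,x]$ then has at most $3\gamma D$ holes, and alternative 1 holds.

Assume therefore that $D^+\le x$. Then $D\ge1/\theta$, and so $D^+\le(1+2\gamma)D\le2D$. The number $a=\lceil2\theta D\rceil$ satisfies

$$\theta D^+\le a\le3\theta D.$$

*Choosing the period.* Consider the indices $i$ with $\lceil\delta D\rceil\le i<\lceil\delta D^+\rceil$. There are at least $\delta\gamma D-1=4\theta D-1\ge a$ of them. Each satisfies $s(D^+)<s_i\le t$ and

$$z_i>x-16q^2\delta D^+\ge x-D.$$

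Let $t_0'$ be the latest time such that at least $a$ distinct vertices of $(x-D,x]$ are placed during $(t_0',t]$. We have just shown that $t_0'$ exists and that $t_0'\ge s(D^+)>t_0$. A step places at most one vertex, so the set $Y$ of these vertices has exactly $a$ elements.

A hole of $(x-D,x]$ at any time in $[t_0',t]$ either belongs to $Y$ or is a hole at time $t$. Therefore

$$h_{t'}(D)\le2\gamma D+a\qquad\text{for all }t'\in[t_0',t].\tag{5}$$

*Finding good vertices.* Let $D^+\le D'\le x$. The number $D'$ is not admissible, and $t_0'\ge s(D^+)\ge s(D')$. Hence $h_{t_0'}(D')>2\gamma D'$.

For $y\ge0$, let $\varphi(y)$ be the number of holes in $[1,y]$ at time $t_0'$, minus $\gamma y$. A vertex $y$ is good at that time exactly when $\varphi(y)\ge\varphi(y')$ for all $0\le y'<y$. By (5),

$$
\begin{aligned}
\varphi(x-D)-\varphi(x-D')&=h_{t_0'}(D')-h_{t_0'}(D)-\gamma(D'-D)\\
&>\gamma(D'-D)-a\;\ge\;\gamma^2D-a\;\ge\; a,
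\end{aligned}
$$

where the last step uses $\gamma^2\ge6\theta$. This holds for every $D'\in[D^+,x]$, so the running maximum of $\varphi$ grows by more than $a$ over $(x-D^+,x-D]$. It grows only at good vertices, and by less than 1 at each. The set $X$ of vertices in $(x-D^+,x-D]$ that are good at time $t_0'$ thus has at least $a$ elements.

*Applying expansion.* The sets $X<Y$ lie in $(x-D^+,x]$ and have size at least $\theta D^+$. Some $x'\in X$ is therefore a parent of a vertex of $Y$, and so it is pebbled at some time $t_1'\in(t_0',t]$. By (5), throughout $[t_0',t_1']$ the number of holes in $(x',x]$ is at most

$$2\gamma D+a+(D^+-D)\le5\gamma D\le5\gamma(x-x').$$

This is alternative 2. □

**Theorem 5.4** *For every integer $q\ge5$, every $1/(128q^3)$-local expander $F$ on $[m]$ has $\mathrm{Peb}(F)\ge(1-5/q)m$. Consequently, for $0<\varepsilon\le1/2$ and $m\ge2$, some graph on $[m]$ with in-degree $O(\varepsilon^{-3}\log(1/\varepsilon)\log m)$ requires $(1-\varepsilon)m$ pebbles.*

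**Proof** We show by induction on $x$ that alternative 1 of Lemma 5.3 always holds. If alternative 2 holds, the induction hypothesis gives a time in $[t_0',t_1']$ at which $[1,x']$ has at most $5\gamma x'$ holes. At the same time $(x',x]$ has at most $5\gamma(x-x')$ holes, which gives alternative 1.

The vertex $m$ is good at time 0. Every pebbling that places it therefore has at most $5\gamma m$ holes at some time. The second claim follows from Lemma 5.1 with $q=\lceil5/\varepsilon\rceil$. □

### 5.2 Lower Bound for Removal Schedules

**Lemma 5.5** *Let $F$ be a graph on $[m]$ with in-degree at most $\Delta$, where $\Delta\ge1$. Let $b\ge1$ and $n-1\ge(b+2)(m+1)$. Then some normal graph $G$ on $[n-1]$ has in-degree at most $2\lceil b\Delta/2\rceil+1$ and $\mathrm{Peb}(G)\ge b\,\mathrm{Peb}(F)$.*

**Proof** Add to $F$ a vertex $m+1$ with the single parent $m$. Represent each vertex $v$ by the block $B_v=((b+2)v-b,\,(b+2)v]$. For every edge $(u,v)$, join all of $B_u$ to all of $B_v$. These edges have length at least 3. Give every vertex that now has an odd number of parents the additional parent 1, which lies in no block. Then add all edges $(y-1,y)$. The resulting graph $G$ is normal and has the stated in-degree.

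Given a pebbling of $G$, regard $v$ as pebbled when all of $B_v$ is pebbled. When a block becomes full, its parent blocks are full, so this is a legal pebbling of $F$. A pebbling that places $n-1$ places every vertex of $G$, and $B_m$ is full when a vertex of $B_{m+1}$ is placed. At some time, therefore, at least $\mathrm{Peb}(F)$ blocks are full. □

In the next three lemmas, $G$ is a normal graph on $[n-1]$ with in-degree at most $k$.

**Lemma 5.6** *In $\Gamma(G)$, action $n$ earns at least $1/4$ against every other action, so $(n,n)$ is the only equilibrium. DO generates exactly the actions $1,\dots,n$ for each player and has support at most $k$. All its restricted equilibria and best responses are unique.*

**Proof** Since $P_n=\emptyset$, action $n$ earns at least 1 against other regular actions. It earns at least $1/2$ against edge decoys and exactly $1/4$ against final decoys. The game has value 0, so each player's only optimal strategy is $n$.

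Let $\rho_t$ be the vector with entry 1 at $t$, entry $\mu$ on $P_t$, and 0 elsewhere. It has at most $k$ nonzero entries, and $\|\rho_t\|_1<2$. By (1), $(A\rho_t)_j=0$ for $j\in P_t$. By skew-symmetry, $(A\rho_t)_t=\mu^2\sum_{i,j\in P_t}A(j,i)=0$. For the other regular actions, (1) and (2) give

$$
(A\rho_t)_j\;
\begin{cases}
\le-3/4& j<t,\ j\notin P_t,\\
\ge11/4& j=t+1,\\
\le5/4& j>t+1.
\end{cases}\tag{6}
$$

Thus, for $t\ge1$, the normalization of $\rho_t$ is optimal for both players in the game restricted to $[t]$.

For uniqueness, we claim that every off-diagonal entry of $A$ is a ratio of odd integers. This follows by induction: $\mu$ is such a ratio, and the sum in (1) has an odd number, $|P_t|-1$, of nonzero terms. After clearing an odd denominator, the submatrix $A[P_t,P_t]$ is congruent modulo 2 to $E+I$, where $E$ is the all-ones matrix. As $|P_t|$ is even, $(E+I)^2\equiv I$. The submatrix is therefore nonsingular.

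Let $p$ be any optimal strategy of the restricted game. By complementary slackness, $p$ is supported on $P_t\cup\{t\}$, and $Ap$ vanishes there. The vector $p-p(t)\rho_t$ is then supported on $P_t$ and lies in the kernel of $A[P_t,P_t]$. Hence it is zero.

It remains to show that $t+1$ is the unique best response to $\rho_t$ for $0\le t<n$. Among regular actions this follows from (6). A decoy whose original is not $t+1$ earns at most $5/4+\|\rho_t\|_1/2<11/4$. A decoy with original $t+1$ has bonus $-1/4$ on an action of weight at least $\mu$, and bonus $\mu/8$ on the rest of the support. Its total bonus is at most $-\mu/4+\mu\|\rho_t\|_1/8<0$.

DO starts from the default strategy $\rho_0$, so it adds $1,\dots,n$ in order and then stops. □

**Lemma 5.7** *Let $p$ be a mixed strategy in $\Gamma(G)$.*

1. *If $v\in[n-1]$ is a best response to $p$, then $p(u)>0$ for every parent $u$ of $v$.*
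2. *If $n$ is a best response to $p$ and $p$ uses at most $n$ final decoys, then $p(n-1)>0$ or $p(n)>0$.*

**Proof** Let $d,d'$ be decoys that are not both final. By (3),

$$U(d,d')-U(\bar d,d')=\tfrac12\big(g(d,\bar d')+g(d',\bar d)\big).$$

One of the two is an edge decoy whose original is at most the other's original. One bonus on the right therefore equals $1/2$, and the other is at least $-1/4$. The difference is positive.

Together with the definition of the bonuses, this shows that the decoy of an edge $(u,v)$ is strictly better than $v$ against every action except $u$. This proves claim 1.

For claim 2, suppose that $p(n-1)=p(n)=0$. Every final decoy is strictly better than $n$ against each action in the support that is not a final decoy. Let $\xi$ be the restriction of $p$ to the final decoys. Against $\xi$, action $n$ earns $\|\xi\|_1/4$, while by (4) some $f_i$ earns at least $\|\xi\|_1$. This $f_i$ is strictly better than $n$ against $p$. □

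**Lemma 5.8** *Let $\Phi_0=\emptyset,\Phi_1,\dots,\Phi_T$ be sets of actions of $\Gamma(G)$ with $n\in\Phi_T$. Suppose that each $\Phi_j\setminus\Phi_{j-1}$ is empty or consists of one best response to a strategy supported on $\Phi_{j-1}\cup\{0\}$. Then $\max_j|\Phi_j|\ge\mathrm{Peb}(G)-1$.*

**Proof** We may assume that all sets have at most $n$ elements, since $\mathrm{Peb}(G)<n$. Keep pebbles on $\Phi_j\cap[n-1]$. In each transition, first place the new vertex, if there is one, and then perform the removals. By claim 1 of Lemma 5.7 this is a legal pebbling, and it uses at most $\max_j|\Phi_j|+1$ pebbles. For the first $j$ with $n\in\Phi_j$, claim 2 gives $n-1\in\Phi_{j-1}$. The pebbling thus places the last vertex of $G$. □

**Theorem 5.9** *For $0<\varepsilon\le1/4$ there is $C_\varepsilon=O(\varepsilon^{-4}\log(1/\varepsilon))$ such that, for all sufficiently large $n$, some two-player zero-sum game with specified default strategies has the following properties.*

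1. *Its equilibrium is unique and consists of one sequence per player.*
2. *DO generates exactly $n$ sequences per player and has support at most $C_\varepsilon\log n$.*
3. *Under every tie-breaking rule, every removal schedule that ends with an available strategy pair of error less than $1/2$ has memory at least $(1-\varepsilon)n$.*

*The game can be chosen either with $O(C_\varepsilon n\log n)$ sequences, or with $O(n^22^n)$ sequences and all payoffs in $[-4,4]$.*

**Proof** Put $b=\lceil8/\varepsilon\rceil$ and $m=\lfloor(n-1)/(b+2)\rfloor-1$. Apply Lemma 5.5 to the graph of Theorem 5.4 with parameter $\varepsilon/4$. The resulting normal graph $G$ has in-degree at most $C_\varepsilon\log n$. For large $n$,

$$\mathrm{Peb}(G)\ge(1-\varepsilon/4)bm\ge(1-\varepsilon/2)(n-1)-2b\ge(1-\varepsilon)n+1.\tag{7}$$

Take $\Gamma(G)$ with either choice of $R$. Lemma 5.6 gives properties 1 and 2. It also shows that a pair in which neither player uses action $n$ has error at least $1/2$.

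A sequence in this game is an action of one of the players. Forgetting the player turns a schedule as in property 3 into a list that satisfies Lemma 5.8, without enlarging any set. Property 3 now follows from (7). □

### 5.3 Matching Upper Bounds

**Theorem 5.10** *Suppose that DO has a run of size at most $n$ and support at most $k$ on an extensive-form game, where $n\ge2$ and $k\ge1$. Then one removal schedule solves the game with memory at most $n+k$, using at most $k+1$ oracle calls per iteration of DO. Another solves it with memory $O(kn/\log n)$.*

**Proof** For the first schedule, follow the run and keep all sequences of player 1. In each iteration, the restricted strategy of player 2 uses at most $k$ sequences. Each was returned in response to an earlier plan of player 1, which is still available. Repeat these calls, keeping only the required sequences. Then submit the plan of player 2, store the answer, and discard the sequences of player 2. In the last iteration keep them instead, so that the final equilibrium is available.

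For the second schedule, form a graph on the generated sequences, ordered by first appearance. The parents of a sequence are the sequences in the support of the restricted strategy against which it was first returned. Add a last vertex whose parents are the two final supports. This graph has at most $2n+1$ vertices and in-degree at most $2k$. By Fact 1, it can be pebbled with $O(kn/\log n)$ pebbles. Each placement of a sequence can be carried out by one oracle call. When the last vertex can be placed, the equilibrium is available. □

**Corollary 5.11** *As $n\to\infty$:*

1. *$M(n,k)=o(n)$ if $k=o(\log n)$;*
2. *$M(n,k)=(1+o(1))n$ if $k=\omega(\log n)$ and $k=o(n)$;*
3. *$M(n,k)=\Theta(n/\log n)$ for every fixed $k\ge3$.*

**Proof** Theorem 5.10 gives all upper bounds. The lower bound in claim 2 follows from Theorem 5.9, applied with each fixed $\varepsilon$. For claim 3, apply Lemma 5.5 with $b=1$ to a graph from Fact 2 with at most $\lfloor(n-1)/3\rfloor-1$ vertices. The resulting normal graph has in-degree at most 3. Lemmas 5.6 and 5.8 finish the proof. □

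### 5.4 Arbitrary Query Algorithms

A schedule cannot compress its sequences, change its default strategy, or add a sequence without the oracle. We now allow all three, using games with long sequences and binary choices.

Let $\Gamma(G)$ have $N$ actions per player. Let $\nu$ be a uniformly random injection from the actions other than 0 to the nonzero strings of $w$ bits. We call $\nu(\alpha)$ the *name* of action $\alpha$. All strings that are not names stand for action 0.

In the game $\Gamma_\nu$, player 1 chooses $w$ bits one at a time, and player 2 then does the same without observing them. The payoff is that of the two actions for which the strings stand. Action 0 is strictly dominated by $n$, so best responses are always names. If the default is to play the bit 0, DO behaves as in Lemma 5.6. It generates $n$ strings per player, together with their prefixes.

A *query algorithm* knows $G$ but not $\nu$. It keeps a state of $S$ bits between steps, and has free access to a step counter and to random coins. At each step it uses its state to do one of the following:

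* ask for the payoff of a pair of strings;
* ask for a best response, and its value, to a mixed strategy given as a list of strings with probabilities;
* output a pair of strategies given as such lists.

The next state is an arbitrary function of the current state and the answer. Ties are broken by a fixed rule in $\Gamma(G)$, independently of $\nu$. Let $Q$ bound the total number of strings listed in the queries and the output.

**Theorem 5.12** *Let $0<\varepsilon\le1/4$, and let $\Gamma(G)$ be either game from Theorem 5.9, with $n\ge1/\varepsilon$. Let $w\ge\varepsilon^{-1}\log(2N)$. Suppose that a query algorithm with $Q\le2^{\varepsilon w}$ outputs a pair of error less than $1/2$ in $\Gamma_\nu$ with probability at least $1/2$. Then*

$$S\ge(1-4\varepsilon)nw.$$

Here $nw$ is the number of bits in a plain list of the strings that DO generates for one player.

**Proof** Fix the coins so that the success probability over $\nu$ is at least $1/2$. Put $s=\mathrm{Peb}(G)-1$ and

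$$\beta=2QN/2^w\le2^{-(1-2\varepsilon)w}\le1/4.$$

Start the algorithm from any fixed step number and state, and stop it before it lists more than $Q$ strings. Call a listed string a *hit* if it is a name that was neither listed nor returned earlier in this execution.

Process the listed strings one at a time, and reveal the action for which each listed or returned string stands. This information determines all answers. Conditional on it, the remaining names are uniformly distributed among the unrevealed nonzero strings, of which there are at least $2^w-2Q\ge2^{w-1}$. Each listed string is therefore a hit with conditional probability at most $2N/2^w$. For every $i\ge1$, the probability of at least $i$ hits is at most $\binom Qi(2N/2^w)^i\le\beta^i$.

Now consider the actual execution, with queries at steps $1,\dots,T$ and the output at step $T+1\le Q$. For $0\le j\le T$, let $\Phi_j$ contain every action whose name is listed at some step $j'>j$ without being returned at any step strictly between $j$ and $j'$. These sets have three properties:

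* Every string listed at step $j$ stands for an action in $\Phi_{j-1}\cup\{0\}$.
* The set $\Phi_j\setminus\Phi_{j-1}$ contains at most the action returned at step $j$.
* The execution restarted from the state after step $j$ has at least $|\Phi_j|$ hits.

The set $\Phi_0$ is nonempty with probability at most $\beta$. If it is empty and the algorithm succeeds, then $n\in\Phi_T$, and Lemma 5.8 gives a $j$ with $|\Phi_j|\ge s$. In that case one of at most $Q2^S$ choices of step number and state yields $s$ hits. A union bound gives

$$\tfrac12\le\beta+Q2^S\beta^s.$$

Using (7), we conclude that

$$S\ge s\log(1/\beta)-\log(4Q)\ge(1-\varepsilon)(1-2\varepsilon)nw-w\ge(1-4\varepsilon)nw.\qquad\square$$

## 6. Discussion of the Results

Small supports throughout a run do not certify that the unused sequences can be dropped. In our games a discarded sequence may be needed later, and recovering it requires other sequences that may also have been discarded. Below the bound of Theorem 5.9, no number of additional iterations compensates for the missing memory. With the first choice of $R$, this happens in games that have only $O_\varepsilon(\log n)$ times as many sequences as DO generates.

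The results have three limitations. First, they concern constructed games, and removal may still work well in poker or in search games. The support bound refers to the restricted games that DO visits, and other restricted games of $\Gamma(G)$ may have large supports. Second, the upper bounds count only sequences. They do not charge for the linear programs or for the record of which calls to repeat, so they establish tightness in the model of Section 3.2 and are not implementations. Third, Theorem 5.12 does not cover algorithms that inspect a description of the game or query implicitly described mixtures of exponentially many strategies.

## 7. Conclusion

We determined how far the removal of unused sequences can improve the worst-case memory of the sequence-form double-oracle algorithm, counted in stored sequences. When supports have size $o(\log n)$, a vanishing fraction of the sequences suffices. When they have size $\omega(\log n)$ and $o(n)$, half of the $2n$ sequences are asymptotically necessary and sufficient. The lower bound rests on a pebbling theorem for local expanders that makes no reference to games.

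Two questions remain open here. One is the value of $M(n,k)$ when $k$ is unbounded but at most a fixed multiple of $\log n$. The other is which structural properties of natural games rule out the long chains of dependence used in our construction.
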